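# Reinforcement Learning at the Rate of Prediction in Block and Low-rank MDPs: An Approach without Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce SPARE (SPArse Relabeling for Exploration), a reduction from reinforcement learning in low-rank MDPs to one-step prediction. It needs no feature class. Given any predictor with error $\epsilon$ on $n$ examples, SPARE finds an $\epsilon$-optimal policy from $n$ episodes, up to logarithms and polynomial factors in the rank, the number of actions and the horizon. No power of $n$ or $\epsilon$ is lost. Consequently, whatever is known in advance about the representation, horizon $H$ and horizon one have the same minimax rate.

For Block MDPs we determine this rate for every family of emission distributions, by an explicit formula in the learning curve of semi-supervised state decoding. In particular, if decoding from $n$ ground-truth state labels has minimax error $n^{-\beta}$, then reinforcement learning without state labels has minimax error $n^{-\min(\beta,1/2)}$. The results are statistical, and the reduction takes exponential time.

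## 1 Introduction

Guarantees for representation learning in Reinforcement Learning (RL) usually start from a class $\Phi$ that contains the true features, and then pay for uniform convergence over $\Phi$. This is how Zhang et al. (2022) analyze BRIEE in Block MDPs, and they suggest covering numbers for infinite classes. Yet what one knows about a perception problem is often only that some learner does well on it when given labels. Such a learner may exploit margins, clusters or its own implicit bias, and a suitable class $\Phi$ need not exist. This leaves a basic question: *for given prior knowledge about the observations, how many episodes does RL require?*

We answer this question for arbitrary prior knowledge. In low-rank MDPs, RL is as hard as its one-step version and no harder. In Block MDPs the answer can be read off from noiseless classification. Let $\mathsf{dec}(n,\ell)$ be the minimax error of decoding the latent state from $n$ observations, of which $\ell$ are labeled. The minimax error of RL is governed by

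$$\Lambda(n)=\max\Big\{\frac1{\sqrt n},\ \max_{1\le \ell\le n}\sqrt{\frac \ell n}\;\mathsf{dec}(n,\ell)\Big\}. \tag{1}$$

| Method | Model | Prior knowledge | Episodes |
|---|---|---|---|
| BRIEE (Zhang et al., 2022) | Block | finite class $\Phi$ | $\log\lvert\Phi\rvert/\epsilon^4$ |
| OLIVE (Jiang et al., 2017), VoX (Mhammedi et al., 2023b) | low-rank | finite class $\Phi$ | $\log\lvert\Phi\rvert/\epsilon^2$ |
| **SPARE** | low-rank | any predictor needing $m(\epsilon)$ examples | $m(\epsilon)+1/\epsilon$ |
| **SPARE** | Block | supervised decoding error $n^{-\beta}$ | $\epsilon^{-\max(2,1/\beta)}$, tight |

*Table 1: Episodes needed for an $\epsilon$-optimal policy. Logarithms and polynomial factors in the rank, actions and horizon are omitted, including inside $m(\cdot)$. BRIEE and VoX are oracle-efficient, while OLIVE and SPARE are not.*

**Contributions.**

1. We reduce exploration and policy optimization in low-rank MDPs to black-box prediction while preserving the rate. The predictor only has to learn differences between actions (Theorem 1).
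2. For every representation family, we show that the minimax errors at horizons $H$ and one agree up to factors that do not depend on the family (Theorem 2).
3. For every emission family, we prove matching upper and lower bounds for Block MDPs in terms of (1) (Theorem 3).

Our polynomial factors are large, and we do not improve the known bounds for finite classes.

### 1.1 Related Work

**Block and low-rank MDPs.** After BRIEE, Mhammedi et al. (2023a,b) gave oracle-efficient algorithms with $\epsilon^{-2}$ sample complexity for both models. A recent preprint (arXiv:2612.28975) studies near-optimal PAC learning with fitted models of both transition factors. These works assume a realizable class. Feng et al. (2020) assume an unsupervised decoder, and Jedra et al. (2023) study unstructured finite observation spaces.

**Reductions to supervised learning.** Rohatgi and Foster (2025) reduce exploration in Block MDPs to regression on pairs of observations, with polynomial overhead. They also give cryptographic evidence that ordinary regression does not suffice computationally for low-rank MDPs. Golowich et al. (2024) give such evidence for reward-free exploration in Block MDPs. We show that these separations have no statistical counterpart, even in the rate.

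**Learning without uniform convergence.** Alon et al. (2021) construct learnable partial concept classes that have no extension of finite VC dimension. Hopkins et al. (2022) turn a learner into a finite class by running it on all labelings of an unlabeled sample, and we build on that idea. Their class has log-size of order $m(\epsilon)$, so inserting it into a finite-class bound costs $m(\epsilon)/\epsilon^2$ episodes. We remove this loss by enumerating far fewer labelings.

**Other borrowed tools.** Our search for witnesses adapts the elimination argument of OLIVE and its zero-reward version (Chen et al., 2022). Planning uses policy search by dynamic programming (Bagnell et al., 2003). The Block MDP bounds use chaining (Dudley, 1967) and a comparison of noise with erasure known from information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020).

## 2 Preliminaries

An episode has steps $h=1,\dots,H$. The observation space $\mathcal S$ is countable, and there are $A=|\mathcal A|\ge2$ actions. At step $h$ the agent earns $c_h(s_h,a_h)+r_h$. Here $c_h:\mathcal S\times\mathcal A\to[0,1]$ is an arbitrary known function, like the reward in Zhang et al. (2022). The term $r_h\in[0,1]$ is observed, and its unknown law depends on $(s_h,a_h)$.

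Policies may randomize and use history. We write $V^\pi$ for the expected total reward, $V^\star$ for its optimum, and $P_hf(s,a)=\mathbb E[f(s_{h+1})\mid s_h=s,a_h=a]$.

**Definition 1 (Representation family).** A representation family $\mathfrak F$ is any nonempty set of pairs $(\mathcal G,\mathcal D)$. In each pair, $\mathcal G$ is a linear space of bounded functions on $\mathcal S\times\mathcal A$ that contains the constants and has dimension at most $d$, and $\mathcal D$ is a nonempty set of distributions on $\mathcal S$. An MDP *conforms* to $\mathfrak F$ if for each $h$ there is $(\mathcal G_h,\mathcal D_h)\in\mathfrak F$ such that:

- $\mathcal G_h$ contains the mean of $r_h$ and, if $h<H$, contains $P_hf$ for every bounded $f$;
- $\mathcal D_h$ contains the law of $s_h$ under every policy.

A feature class $\Phi$ gives one example: take $\mathcal G$ to be the span of $1$ and the coordinates of some $\phi\in\Phi$, with $\mathcal D$ unrestricted. We place no bound on the size or complexity of $\mathfrak F$. Let $\mathsf{Err}_H(N)$ be the minimax value of $\mathbb E[V^\star-V^{\hat\pi}]$ after $N$ episodes, over conforming MDPs of horizon $H$.

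For a function $g$, write $\operatorname{osc}g(s)=\max_ag(s,a)-\min_ag(s,a)$.

**Definition 2 (Predictor).** A predictor runs for $n$ rounds. In round $i$ it sees a fresh $s_i\sim D$, picks $a_i$, and receives $y_i\sim\mathrm{Bernoulli}(g(s_i,a_i))$. It then returns a function $\hat g$. It is an *$(n,\epsilon)$-predictor* for $\mathfrak F$ if
$$\mathbb E\,\mathbb E_{s\sim D}\big[\operatorname{osc}(\hat g-g)(s)\big]\le\epsilon$$
for every $(\mathcal G,\mathcal D)\in\mathfrak F$, every $D\in\mathcal D$ and every $[0,1]$-valued $g\in\mathcal G$.

Ordinary regression with uniform actions and expected $L_1$ error $\epsilon/A$ is such a predictor.

**Block MDPs.** An *emission model* $o$ is a tuple of distributions $o(\cdot\mid z)$, $z\in\mathcal Z$, with disjoint supports. Fix any nonempty family $\mathcal O$ of emission models. In a Block MDP over $\mathcal O$, latent states follow arbitrary unknown dynamics, $s_h\sim o_h(\cdot\mid z_h)$ for an unknown $o_h\in\mathcal O$, and the law of $r_h$ depends on $(z_h,a_h)$. Let $\mathsf{Err}^{\mathcal O}_H(N)$ be the minimax error over these MDPs.

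In the *decoding problem*, pairs $(z_i,s_i)$ are i.i.d. with $z_i\sim w$ and $s_i\sim o(\cdot\mid z_i)$. A learner sees $s_1,\dots,s_n$ and $z_1,\dots,z_\ell$, and returns $\psi:\mathcal S\to\mathcal Z$. We define $\mathsf{dec}(n,\ell)$ as the minimax expected value of $\Pr(\psi(s)\ne z)$ over $o\in\mathcal O$ and $w\in\Delta(\mathcal Z)$.

**Notation.** $U$ is the uniform policy. The policy $\pi\circ_hU$ follows $\pi$ before step $h$ and $U$ from step $h$ on. $\tilde O$ hides polylogarithmic factors in $n,d,|\mathcal Z|,A,H,1/\delta$.

## 3 Our Algorithm

SPARE first explores without rewards, seeking a policy of the following kind.

**Definition 3 (Cover).** A policy $\rho$ is a $(C,\epsilon)$-cover if, for all $h$, all policies $\pi$ and all $u:\mathcal S\to[0,1]$,
$$\mathbb E^\pi u(s_h)\le C\max\{\mathbb E^\rho u(s_h),\epsilon\}.$$

**Algorithm overview.** Round $t$ starts with policies $\pi_1,\dots,\pi_t$. The behavior policy $\rho_t$ draws $I\in\{1,\dots,t\}$ and $\tau\in\{1,\dots,H\}$ independently and uniformly, and runs $\pi_I\circ_\tau U$. The predictor is then run on made-up labels to produce finite sets of functions $\mathcal C_1,\dots,\mathcal C_H$.

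A *proposal* is a tuple $f=(k,g_k,\dots,g_H)$ with $g_h\in\mathcal C_h$. For $h\ge k$ it defines
$$\sigma_h(s)=\arg\max_ag_h(s,a),\qquad b_h(s)=\min\Big\{1,\ \max_ag_h(s,a)-\tfrac1A\textstyle\sum_ag_h(s,a)\Big\}.$$
Thus $b_h$ is the gain that the proposal claims for playing $\sigma_h$ instead of a uniform action. Along a trajectory, put
$$B_h=\sum_{l\ge h}b_l(s_l),\qquad \xi_h=B_h-A\,\mathbf 1\{a_h=\sigma_h(s_h)\}B_{h+1},$$
with $B_{H+1}=0$. The *mass* and *inconsistency* of $f$ are
$$\mu(f)=\mathbb E^{\rho_t}B_k,\qquad \mathcal E(f)=\sum_{i\le t}\sum_{h\ge k}\Big|\mathbb E^{\rho_t}\big[\mathbf 1\{I=i,\tau=h\}\,\xi_h\big]\Big|.$$
Their empirical versions are $\hat\mu$ and $\hat{\mathcal E}$.

> **Algorithm 1: SPARE**
>
> **Input:** an $(n,\epsilon)$-predictor and parameters $T,\alpha,\theta,m,R,N$. Set $\pi_1=U$.
>
> For $t=1,\dots,T$:
>
> 1. *Sparse relabeling.* Start with empty sets $\mathcal C_h$ and repeat $R$ times: collect $n$ episodes of $\rho_t$ and draw a seed for the predictor. For each $h$ and each $y\in\{0,1\}^n$ with at most $m$ ones, run the predictor with that seed on the step-$h$ observations and labels $y$. Add its output to $\mathcal C_h$.
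> 2. Collect $N$ fresh episodes of $\rho_t$ and compute the empirical quantities.
> 3. Find a *witness*, meaning a proposal with $\hat\mu(f)\ge2\theta$ and $\hat{\mathcal E}(f)\le\alpha\hat\mu(f)$. If none exists, **return** $\rho_t$.
> 4. Let $j\ge k$ maximize the empirical mean of $b_j(s_j)$. Let $\pi_{t+1}$ follow $\rho_t$ before step $j$ and play $\sigma_h$ at each step $h\ge j$.
>
> **Return** $\rho_T$.

We use the parameters
$$T=\lfloor Hd\log_2(1+n^2)\rfloor+1,\quad \alpha=\frac1{6TH^2},\quad\theta=\frac{5AH\epsilon}{\alpha},\quad m=\lfloor16AH\theta n\rfloor,$$
$$R=\Big\lceil\log_2\frac{2TH}\delta\Big\rceil,\quad L=\ln\frac{2^{TH+4}\,TH\,(R(n+1)^m)^H}{\delta},\quad N=\Big\lceil\frac{128A^2HL}{\alpha^2\theta}\Big\rceil .$$

**Planning.** Given the returned policy $\rho$, run the predictor once for each $h=H,\dots,1$. To produce an example, follow $\rho$ to step $h$, take the predictor's action, and continue with $\hat\pi_{h+1},\dots,\hat\pi_H$. The label is Bernoulli with mean $G/(2H)$, where $G$ is $r_h$ plus all later reward. From the output $\hat g_h$, set
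$$\hat\pi_h(s)=\arg\max_a\{c_h(s,a)+2H\hat g_h(s,a)\}.$$

## 4 Analysis

**Theorem 1 (PAC bound of SPARE).** Let $n\ge2$, $\epsilon\ge1/n$ and $\delta\in(0,1)$. Run SPARE with an $(n,\epsilon)$-predictor for $\mathfrak F$ in any conforming MDP. It uses $\tilde O(d^3A^3H^{10}n)$ episodes, and with probability at least $1-\delta$ it returns a $(C,\epsilon)$-cover with $C=120ATH^4=\tilde O(dAH^5)$. Planning uses $Hn$ more episodes and achieves
$$\mathbb E[V^\star-V^{\hat\pi}]\le4H^2C\epsilon+2H\delta .$$

The family may consist of just the $H$ layers of the actual environment. The predictor therefore only has to work there.

**Theorem 2 (The horizon does not change the rate).** For every representation family and every $n\ge2$,
$$\mathsf{Err}_1(n)\le\mathsf{Err}_H(n),\qquad \mathsf{Err}_H\big(\tilde O(d^3A^4H^{10}n)\big)\le\tilde O(dA^2H^7)\Big(\mathsf{Err}_1(n)+\frac1n\Big).$$

**Theorem 3 (Minimax rate of Block MDPs).** There is a factor $p=\mathrm{poly}(|\mathcal Z|,A,H,\log n)$ such that, for every emission family $\mathcal O$ and every $n\ge2$,
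$$\mathsf{Err}^{\mathcal O}_H(n)\ge\Lambda(n)/12,\qquad\mathsf{Err}^{\mathcal O}_H(pn)\le p\,\Lambda(n).$$

**Corollary 4.** Fix $|\mathcal Z|,A,H$ and suppose $\mathsf{dec}(n,n)=\Theta(n^{-\beta})$ for some $\beta>0$. Then $\mathsf{Err}^{\mathcal O}_H(n)=\tilde\Theta(n^{-\min(\beta,1/2)})$. The rate is the same if all latent states are revealed during training.

Theorem 3 also applies when no useful decoder class exists. Alon et al. (2021) give a partial concept class on $\mathbb N$ that has VC dimension one and is learnable with expected error $O(1/\ell)$, although every total extension has infinite VC dimension. Let two latent states emit from the zeros and the ones of an unknown concept in this class. No realizable decoder class has finite VC dimension, yet RL has error $\tilde O(n^{-1/2})$.

### 4.1 The Representation Learning Guarantee

To obtain Theorem 3 from Theorem 2, we must use a decoding learner without having state labels. The next lemma does this. A *ladder* is a sequence of decoders $(\psi_0,\dots,\psi_K)$ that starts at a fixed constant decoder $\psi_0$.

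**Lemma 5.** Let $n=4^K$ with $K\ge1$, let $\epsilon=\Lambda(n)$, and let $\kappa=300K\epsilon\ln(n|\mathcal Z|)$. There is a procedure that maps $2K(K+1)n$ unlabeled observations to a finite set of ladders. For every $o\in\mathcal O$ and $w$, with probability at least $1-2/n$:

- (a) some ladder has $\Pr(\psi_K(s)\ne z)\le4\epsilon$;
- (b) for each $k\ge1$, at most $\exp(\kappa2^{K+k})$ distinct pairs $(\psi_{k-1},\psi_k)$ occur;
- (c) each such pair has $\Pr(\psi_{k-1}(s)\ne\psi_k(s))\le\kappa2^{K-k}$.

At every level, the bound on the log-count times the bound on the disagreement is $\kappa^2n$. Chaining therefore gives uniform convergence at rate $\tilde O(\epsilon)$ over this data-dependent class.

### 4.2 Proof Sketch

**Witnesses run out.** Under a proposal's own policy, the means of $\xi_h$ telescope to at least $\mu/(2H)$. Under earlier policies they are much smaller. Low rank allows this only $\tilde O(dH)$ times.

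**A poor cover has a sparse witness.** Suppose an event is rare under $\rho_t$ but likely under another policy. Follow the optimal $Q$-functions for reaching it backward in time, and stop when their total gain under $\rho_t$ first exceeds a constant multiple of $\theta$. All the functions visited have mean $O(AH\theta)$. Their true label sequences therefore have few ones, and step 1 tries them.

**Sparsity preserves the rate.** The set of proposals has log-size about $\epsilon n$, and the critical statistics have variance about $\epsilon$. Their uniform deviation is about $\sqrt{\epsilon\cdot\epsilon n/N}$. This falls below $\epsilon$ once $N$ exceeds $n$ by a polynomial factor in $d,A,H$.

## 5 Conclusion

Up to logarithms and polynomial factors in the rank, actions and horizon, RL in low-rank MDPs has the statistical complexity of its one-step version. For Block MDPs that complexity is given by (1). Two questions remain open: the optimal polynomial factors, and whether cumulative regret has a similar characterization.

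## References

- Abbe, Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*
- Alon, Hanneke, Holzman, Moran (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Bagnell, Kakade, Schneider, Ng (2003). Policy search by dynamic programming. *NeurIPS*.
- Chen, Modi, Krishnamurthy, Jiang, Agarwal (2022). On the statistical efficiency of reward-free exploration in non-linear RL. arXiv:2206.10770.
- Dudley (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*
- Fan (1953). Minimax theorems. *PNAS*.
- Feng, Wang, Yin, Du, Yang (2020). Provably efficient exploration for reinforcement learning using unsupervised learning. *NeurIPS*.
- Golowich, Moitra, Rohatgi (2024). Exploration is harder than prediction. arXiv:2404.03774.
- Hopkins, Kane, Lovett, Mahajan (2022). Realizable learning is all you need. *COLT*.
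- Jedra, Lee, Proutière, Yun (2023). Nearly optimal latent state decoding in Block MDPs. arXiv:2208.08480.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Mhammedi, Foster, Rakhlin (2023a). Representation learning with multi-step inverse kinematics. arXiv:2304.05889.
- Mhammedi, Block, Foster, Rakhlin (2023b). Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997.
- *Near-optimal PAC learning for low-rank MDPs* (2026). arXiv:2612.28975.
- Polyanskiy, Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*
- Rohatgi, Foster (2025). Necessary and sufficient oracles. arXiv:2502.08632.
- Zhang, Song, Uehara, Wang, Agarwal, Sun (2022). Efficient reinforcement learning in Block MDPs: A model-free representation learning approach. arXiv:2202.00063.

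## A Sample Complexity Analysis

Fix a round $t$, condition on the earlier rounds, and write $\rho=\rho_t$. For a proposal $f$ and $h\ge k$, define
$$F_h^f(s)=\mathbb E^U[\xi_h\mid s_h=s],\qquad\mathcal E_h(f,\pi)=\mathbb E^\pi F_h^f(s_h).$$
The function $F_h^f$ is a difference of two conditional expectations in $[0,H]$, so $|F_h^f|\le H$. By the definition of $\rho$,
$$\mathcal E(f)=\frac1{tH}\sum_{i\le t}\sum_{h\ge k}|\mathcal E_h(f,\pi_i)|. \tag{2}$$

The policy $\rho\circ_hU$ is a mixture of the same policies as $\rho$, with weights at most $1/t$ instead of $1/(tH)$. Hence every nonnegative function $Y$ of the trajectory satisfies
$$\mathbb E^{\rho\circ_hU}Y\le H\,\mathbb E^\rho Y. \tag{3}$$

**Lemma 6 (Concentration).** With probability at least $1-\delta/(2T)$, for every proposal $f$, the estimates of $\mu(f)$, $\mathcal E(f)$ and each $\mathbb E^\rho b_j(s_j)$ have error at most $\alpha(\mu(f)+\theta)/8$.

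*Proof.* Condition on the sets $\mathcal C_h$. There are at most $H(R(n+1)^m)^H$ proposals. Both $\mathcal E(f)$ and $\hat{\mathcal E}(f)$ are maxima, over sign arrays $\chi$, of the mean of $\chi_{I,\tau}\mathbf 1\{\tau\ge k\}\xi_\tau$. It thus suffices to control $2^{TH}+H+1\le2^{TH+2}$ means per proposal.

Each variable concerned is at most $AB_k\le AH$ in absolute value. Its second moment is therefore at most $A^2H\mu$, where $\mu=\mu(f)$. By Bernstein's inequality (Appendix D), except with probability $2e^{-L}$ its deviation is at most
$$\sqrt{\frac{2A^2H\mu L}N}+\frac{4AHL}{3N}\le\frac\alpha8\sqrt{\mu\theta}+\frac{\alpha\theta}{16}\le\frac{\alpha(\mu+\theta)}8 .$$
A union bound completes the proof. ∎

**Lemma 7 (Witnesses run out).** If the event of Lemma 6 holds in every round, then fewer than $T$ rounds find a witness.

*Proof.* Let $f$ be the witness of round $t$, with mass $\mu$. If $\mu<\theta$, then $\hat\mu<2\theta$, which is impossible. So $\mu\ge\theta$, and all its estimates have error at most $\alpha\mu/4$. Since $\alpha\le1/H$, this gives
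$$\mathcal E(f)\le\tfrac32\alpha\mu,\qquad\mathbb E^\rho b_j(s_j)\ge\frac{3\mu}{4H}-\frac{\alpha\mu}4\ge\frac\mu{2H}.$$

Write $\pi=\pi_{t+1}$. For $h\ge j$, this policy plays $\sigma_h$ at step $h$. Importance weighting gives
$$\mathcal E_h(f,\pi)=\mathbb E^{\pi\circ_hU}B_h-\mathbb E^{\pi\circ_{h+1}U}B_{h+1}.$$
Summing over $h\ge j$, and using that $\pi$ follows $\rho$ before step $j$,
$$\sum_{h\ge j}\mathcal E_h(f,\pi)=\mathbb E^{\rho\circ_jU}B_j\ge\mathbb E^\rho b_j(s_j)\ge\frac\mu{2H}.$$
By (2), $\sum_{h\ge j}\sum_{i\le t}|\mathcal E_h(f,\pi_i)|\le\frac32TH\alpha\mu=\mu/(4H)$. Hence some step $h\ge j$ satisfies
$$\mathcal E_h(f,\pi_{t+1})\ge\sum_{i\le t}|\mathcal E_h(f,\pi_i)|+\eta,\qquad\eta=\frac\theta{4H^2}\ge\frac{TH}n. \tag{4}$$
Assign round $t$ to such a step.

Suppose rounds $t_1<\dots<t_J$, with witnesses $f_1,\dots,f_J$, are assigned to step $h$. Put $M_{il}=\mathcal E_h(f_l,\pi_{t_i+1})$. If $h\ge2$, then $M_{il}$ is a linear functional, depending only on $i$, applied to $P_{h-1}F_h^{f_l}\in\mathcal G_{h-1}$. If $h=1$, all rows are equal. In both cases $M$ has rank at most $d$.

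By (4), Lemma 11 and $J,d\le T$,
$$2^J\le(1+JdH^2/\eta^2)^d\le(1+n^2)^d.$$
Summing over steps, at most $Hd\log_2(1+n^2)<T$ rounds find a witness. ∎

**Lemma 8 (A poor cover has a witness).** Suppose $\rho$ is not a $(C,\epsilon)$-cover. With probability at least $1-\delta/(2T)$ over step 1, some proposal has $\mu(f)\ge3\theta$ and $\mathcal E(f)\le\alpha\theta$. On the event of Lemma 6, this proposal is a witness.

*Proof.* Note that $C\epsilon=4H\theta$. After rescaling a violating function, there are $h_0$ and $u:\mathcal S\to[0,1]$ with
$$\mathbb E^\rho u(s_{h_0})\le\epsilon,\qquad\sup_\pi\mathbb E^\pi u(s_{h_0})>4H\theta.$$
Fix this pair before any data of the round are drawn.

*Decomposing the value of reaching $u$.* Set $W_{h_0}=u$. For $h<h_0$, set $Q_h=P_hW_{h+1}$ and $W_h=\max_aQ_h$. For $h\ge h_0$, set $Q_h=0$. Each $Q_h$ is a $[0,1]$-valued member of $\mathcal G_h$. Define
$$b_h^\star(s)=\max_aQ_h(s,a)-\tfrac1A\textstyle\sum_aQ_h(s,a),\qquad Y_h=\mathbf 1\{h<h_0\}\,u(s_{h_0})+\sum_{l>h}b_l^\star(s_l).$$
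For $h<h_0$ we have $W_h=b_h^\star+\frac1A\sum_aQ_h(\cdot,a)$. Backward induction then gives
$$Q_h(s,a)=\mathbb E^U[Y_h\mid s_h=s,a_h=a]\ \text{ for all }h,\qquad\sup_\pi\mathbb E^\pi u(s_{h_0})=\mathbb E^UY_0. \tag{5}$$

*Choosing the starting step.* By (3) with $h=1$, we get $\mathbb E^\rho\sum_lb_l^\star(s_l)>4\theta-\epsilon\ge3.5\theta$. Let $k$ be the largest index with $\mathbb E^\rho\sum_{l\ge k}b_l^\star(s_l)>3.5\theta$. For every $h\ge k$, equations (3) and (5) give
$$\mathbb E^\rho\max_aQ_h(s_h,a)\le A\,\mathbb E^{\rho\circ_hU}Y_h\le AH(\epsilon+3.5\theta)\le4AH\theta.$$

*Finding approximations in $\mathcal C_h$.* Fix $h\ge k$ and one repetition of step 1. Imagine running the predictor on those observations with true Bernoulli labels of mean $Q_h$. The expected number of ones is at most $4AH\theta n$, and the expected error is at most $\epsilon$.

By Markov's inequality, with probability at least $1/2$ there are at most $m$ ones and the error is at most $4\epsilon$. In that case the output of this imagined run belongs to $\mathcal C_h$. The repetitions are independent. So, except with probability $H2^{-R}\le\delta/(2T)$, there is a proposal $f=(k,g_k,\dots,g_H)$ with
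$$\mathbb E^\rho e_h(s_h)\le4\epsilon\ \text{ for all }h\ge k,\qquad e_h:=\operatorname{osc}(g_h-Q_h).$$

*Checking the proposal.* Pointwise, $|b_h-b_h^\star|\le e_h$ and $\max_aQ_h(s,a)-Q_h(s,\sigma_h(s))\le e_h(s)$. The first bound gives $\mu(f)\ge3.5\theta-4H\epsilon\ge3\theta$.

Let $\omega_h=A\mathbf 1\{a_h=\sigma_h(s_h)\}-1$. Then $\xi_h=b_h(s_h)-\omega_hB_{h+1}$ and $|\omega_h|\le A$. By (5),
$$\mathbb E^U[\omega_hY_h\mid s_h=s]=Q_h(s,\sigma_h(s))-\tfrac1A\textstyle\sum_aQ_h(s,a),$$
which is within $2e_h(s)$ of $b_h(s)$. Replacing $Y_h$ by $B_{h+1}$, and using $A\ge2$, yields
$$|F_h^f(s)|\le A\,\mathbb E^U\Big[\mathbf 1\{h<h_0\}\,u(s_{h_0})+\sum_{l\ge h}e_l(s_l)\ \Big|\ s_h=s\Big].$$
Substituting into (2),
$$\mathcal E(f)\le A\,\mathbb E^\rho\Big[u(s_{h_0})+\sum_{l\ge k}e_l(s_l)\Big]\le5AH\epsilon=\alpha\theta .$$

On the event of Lemma 6, the estimates for $f$ have error at most $\alpha\mu/6$. Hence $\hat\mu\ge5\mu/6\ge2\theta$ and $\hat{\mathcal E}\le\alpha\mu/2\le\alpha\hat\mu$. ∎

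**Proof of Theorem 1.** With probability at least $1-\delta$, the events of Lemmas 6 and 8 hold in all rounds. By Lemma 7, some round finds no witness. By Lemma 8, the policy returned in that round is a cover.

The algorithm uses at most $T(Rn+N)$ episodes. We have $L=\tilde O(Hm+TH)$ and $\theta\ge TH/n$, so $L/\theta=\tilde O(AH^2n)$. Thus $N=\tilde O(A^3T^2H^7n)$, which gives the stated total.

For planning, let $Q_h^{\hat\pi}$ be the action-value function of $\hat\pi$. The labels at step $h$ have mean $g_h=(Q_h^{\hat\pi}-c_h)/(2H)\in\mathcal G_h$. This function is fixed before those examples are drawn. Put
$$u_h(s)=\frac{\max_aQ_h^{\hat\pi}(s,a)-Q_h^{\hat\pi}(s,\hat\pi_h(s))}{2H}.$$
Then $0\le u_h\le\min\{1,\operatorname{osc}(\hat g_h-g_h)\}$. Conditionally on $\rho$, the expectation of $\mathbb E^\rho u_h(s_h)$ is therefore at most $\epsilon$. If $\rho$ is a cover, the performance difference lemma (Appendix D) gives
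$$V^\star-V^{\hat\pi}\le2H\sum_h\mathbb E^{\pi^\star}u_h(s_h)\le2HC\sum_h\big(\mathbb E^\rho u_h(s_h)+\epsilon\big).$$
Take expectations, and bound the loss by $2H$ when $\rho$ is not a cover. ∎

**Lemma 9 (From decisions to prediction).** Suppose an algorithm has expected error at most $\epsilon$ after $n\ge2$ episodes on every conforming MDP of horizon one. Let $J=\lceil3\ln n\rceil$. Then $\mathfrak F$ has an $(AJn,\ A(24J\epsilon+1/n))$-predictor.

*Proof.* Fix an action $a_0$. For each $a\ne a_0$ we estimate $\Delta_a(s)=g(s,a)-g(s,a_0)$ in stages $j=0,\dots,J-1$. At stage $j$, each $s$ has an interval of length $w_j=2(2/3)^j$ and midpoint $v(s)$. The first interval is $[-1,1]$.

Run the algorithm on $n$ fresh examples with the following rewards. The known reward is $3/4$ for $a_0$, is $(3-v(s))/4$ for $a$, and is zero otherwise. The observed reward is the label times an independent $\mathrm{Bernoulli}(1/4)$ variable, so its mean is $g/4\in\mathcal G$.

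Sample one action per state from the returned policy. All other actions are worse than $a_0$, so replace them by $a_0$. Where $a$ is chosen, keep the upper two thirds of the interval. Elsewhere keep the lower two thirds.

Action $a$ exceeds $a_0$ in value by $(\Delta_a(s)-v(s))/4$. Suppose $\Delta_a(s)$ first leaves its interval at stage $j$. Then the chosen action loses at least $w_j/24$ at $s$, while the final midpoint $\hat\Delta_a(s)$ has error at most $w_j$. If $\Delta_a(s)$ never leaves, the error is at most $(2/3)^J\le1/n$. Therefore
$$\mathbb E\,\mathbb E_{s\sim D}|\hat\Delta_a(s)-\Delta_a(s)|\le24J\epsilon+1/n.$$
Return $\hat g(s,a_0)=0$ and $\hat g(s,a)=\hat\Delta_a(s)$. The claim follows from $\operatorname{osc}(\hat g-g)\le\sum_{a\ne a_0}|\hat\Delta_a-\Delta_a|$. ∎

**Proof of Theorem 2.** Pad a one-step instance with $H-1$ steps that have zero reward and observations drawn independently from one fixed admissible distribution. The padded MDP conforms, because every $\mathcal G$ contains the constants. A one-step learner can simulate the extra steps, which proves the first inequality.

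For the second, apply Lemma 9 to an algorithm with error at most $\mathsf{Err}_1(n)+1/n$. Then apply Theorem 1 with $\delta=1/n$. ∎

## B Representation Learning Analysis

A randomized decoding learner assigns a distribution on $\mathcal Z$ to each dataset and test observation. These assignments form a compact convex product of simplices. Because $\mathcal S$ is countable, the risk under each $(o,w)$ is continuous and affine on this product.

The minimax theorem (Appendix D) now gives two facts. The value $\mathsf{dec}(n,\ell)$ is attained by some learner. It also equals the supremum of the Bayes decoding errors over finitely supported priors on $(o,w)$.

**Proof of Lemma 5.** Put
$$\eta_k=\epsilon2^{K-k},\qquad\nu_k=\epsilon2^{K+k},\qquad L_0=\ln(n|\mathcal Z|).$$
By (1), the minimax learner with $4^k$ labels has expected error at most $\eta_k$. Since $\epsilon\ge2^{-K}$, the error of $\psi_0$ is at most $1\le\eta_0$. Also $2\le\nu_k\le n\eta_k$ for $1\le k\le K$.

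*Construction.* Repeat the following independently $2K$ times, and pool the ladders. Draw unlabeled samples $S_1,\dots,S_K$ and a validation sample, each of size $n$. Fix a random seed for each level.

To extend a ladder that ends in $\psi_{k-1}$, label the first $4^k$ points of $S_k$ with $\psi_{k-1}$. Change at most $16K\nu_k$ of these labels in every possible way. For each result, run the minimax learner to obtain a choice of $\psi_k$. Finally, discard every ladder in which some $\psi_{k-1}$ and $\psi_k$ disagree on more than a $24K\eta_k$ fraction of the validation sample.

*Part (a).* Within one repetition, let $\psi_k^\circ$ be the learner's output on $S_k$ with the true labels, and let $\psi_0^\circ=\psi_0$. Three expectations are bounded:

- $\psi_{k-1}^\circ$ mislabels at most $4^k\eta_{k-1}=2\nu_k$ of the first $4^k$ points of $S_k$ on average;
- the validation disagreement of $\psi_{k-1}^\circ$ and $\psi_k^\circ$ has mean at most $3\eta_k$;
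- the error of $\psi_K^\circ$ has mean at most $\epsilon$.

By Markov's inequality, this ladder is generated, survives and has final error at most $4\epsilon$, except with probability $\frac K{8K}+\frac K{8K}+\frac14=\frac12$. All repetitions fail with probability at most $1/n$.

*Part (b).* Each change is specified by a position and a label, and $\sum_{j\le k}\nu_j\le2\nu_k$. So the number $N_k$ of level-$k$ pairs before discarding is at most $2K\exp(32KL_0\nu_k)$. Since $2K^2\le n$,
$$\ln(KnN_k)\le33KL_0\nu_k\le\kappa2^{K+k}.$$

*Part (c).* Consider a pair with true disagreement $q>300KL_0\eta_k$. To survive, its empirical disagreement must be below $q/2$. By the Chernoff bound this has probability at most $e^{-nq/8}\le e^{-37KL_0\nu_k}$. A union bound over pairs and levels gives failure probability at most $1/n$. ∎

For $o\in\mathcal O$, let $\psi_o$ be a correct decoder. Let $\mathcal G_o$ be the space of functions $q(\psi_o(s),a)$, and let $\mathcal D_o$ be the set of mixtures of the distributions $o(\cdot\mid z)$. Every Block MDP over $\mathcal O$ conforms to the family of these pairs, with $d=|\mathcal Z|A$.

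**Lemma 10.** For this family, $\mathsf{Err}_1(\tilde O(n))\le\tilde O(A^{3/2}|\mathcal Z|^{1/2})\,\Lambda(n)$.

*Proof.* A learner can ignore data, so $\mathsf{dec}(n',\ell)\le\mathsf{dec}(n,\min(\ell,n))$ for $n'\ge n$. Hence $\Lambda$ is nonincreasing, and we may round $n$ up to $4^K$. Build the ladders of Lemma 5 and condition on its event. Then collect $n$ fresh triples $(s,a,r)$ with uniform actions.

For a table $q\in\{0,\frac1n,\dots,1\}^{\mathcal Z\times\mathcal A}$ and a decoder $\psi$, define
$$\pi_{q,\psi}(s)=\arg\max_a\{c(s,a)+q(\psi(s),a)\},\qquad X_{q,\psi}=\tfrac12\mathbf 1\{a=\pi_{q,\psi}(s)\}(c(s,a)+r),$$
breaking ties in a fixed order. Then $X_{q,\psi}\in[0,1]$ has mean $V^{\pi_{q,\psi}}/(2A)$. Return the policy that maximizes its empirical mean over all tables and all final decoders $\psi_K$.

Let $\gamma^2=\ln\big(2(K+1)n(n+1)^{|\mathcal Z|A}\big)/n$. We may assume $\gamma\le1$, since otherwise the claim is trivial. Write
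$$X_{q,\psi_K}=X_{q,\psi_0}+\sum_{k=1}^K(X_{q,\psi_k}-X_{q,\psi_{k-1}}).$$
The $k$-th increment lies in $[-1,1]$. By (c), its second moment is at most $\min\{1,\kappa2^{K-k}\}$. Apply Bernstein's inequality with $x=\kappa2^{K+k}+n\gamma^2$, and take a union bound using (b). Except with probability $1/((K+1)n)$, all level-$k$ increments deviate by at most
$$\sqrt{2(\kappa^2+\gamma^2)}+\tfrac43(\kappa+\gamma^2)\le3(\kappa+\gamma).$$
By Hoeffding's inequality, the first term deviates by at most $\gamma$ for all $q$, with the same failure probability. So with probability at least $1-1/n$, all empirical means are within $4K(\kappa+\gamma)$ of their expectations.

The decoder in (a), with the true reward table rounded down, has suboptimality at most $8\epsilon+1/n$. The returned policy therefore has suboptimality at most $16AK(\kappa+\gamma)+8\epsilon+1/n$. The failure events add at most $6/n$ in expectation. Finally, $\kappa=\tilde O(\epsilon)$ and $\gamma=\tilde O(\sqrt{|\mathcal Z|A})\,\epsilon$. ∎

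Lemma 10 and Theorem 2 prove the upper bound of Theorem 3.

## C Lower Bound for Block MDPs

By padding, it suffices to treat $H=1$. Take $c=0$ and give each action a sign, with both signs present. For $v:\mathcal Z\to\{\pm1\}$ and $\Delta\in[0,1]$, let the reward in episode $i$ be
$$\frac{1+\operatorname{sign}(a_i)Y_i}2,\qquad Y_i=v(z_i)\zeta_i,$$
where the $\zeta_i$ are independent signs of mean $\Delta$. Whatever actions it takes, the learner obtains exactly $(s_i,Y_i)_{i\le n}$.

Let $(z_0,s_0)$ be a test pair and put $B=v(z_0)$. A wrong sign costs $\Delta$. Write $\operatorname{mmse}(B\mid\cdot)=\mathbb E\operatorname{Var}(B\mid\cdot)$. A sign that equals $1$ with probability $q$ has variance $4q(1-q)\le4\min(q,1-q)$. So under any prior, and for any side information $O$ that includes $s_0,\dots,s_n$,
$$\mathbb E[V^\star-V^{\hat\pi}]\ge\frac\Delta4\operatorname{mmse}(B\mid O,Y_1,\dots,Y_n). \tag{6}$$

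**The decoding term.** Fix $\ell$ and $\gamma>0$. By Appendix B, some prior on $(o,w)$ has Bayes decoding error at least $\mathsf{dec}(n,\ell)-\gamma$. Draw $v$ uniformly and independently. Set $O=(v,s_0,\dots,s_n)$ and $\Delta^2=\ell/(2n)$.

By Lemma 12, the mmse in (6) does not increase if we replace the $Y_i$ by revealing each $v(z_i)$ independently with probability $\Delta^2$. Nor does it increase if we reveal $z_i$ itself at those indices.

Let $q$ be the resulting posterior of $z_0$. It is independent of $v$, so the conditional variance of $B$, averaged over $v$, equals
$$1-\sum_zq_z^2\ge1-\max_zq_z.$$
By Markov's inequality, at most $\ell$ labels are revealed with probability at least $1/2$. The examples are exchangeable, so given any such set of indices, $\mathbb E[1-\max_zq_z]\ge\mathsf{dec}(n,\ell)-\gamma$. Letting $\gamma\to0$ in (6),
$$\mathsf{Err}^{\mathcal O}_H(n)\ge\frac\Delta8\mathsf{dec}(n,\ell)\ge\frac1{12}\sqrt{\frac\ell n}\,\mathsf{dec}(n,\ell).$$

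**The term $n^{-1/2}$.** Fix any $(o,w)$, and let $v$ be constant with a hidden uniform sign. Let $O$ consist of all observations and latent states, and take $\Delta^2=1/(2n)$. With probability at least $1/2$, the erasure experiment of Lemma 12 reveals nothing. So (6) is at least $\Delta/8\ge1/(12\sqrt n)$. This completes the proof of Theorem 3. ∎

**Proof of Corollary 4.** We have $\mathsf{dec}(n,\ell)\le\mathsf{dec}(\ell,\ell)=O(\ell^{-\beta})$. Together with the term $\ell=n$ in (1), this gives $\Lambda(n)=\Theta(n^{-\min(\beta,1/2)})$, and Theorem 3 applies.

Now suppose the training states are revealed. The upper bound still holds, and the $n^{-1/2}$ argument already allows this information. The decoding argument with $\Delta=1$ and all $n$ labels revealed gives the lower bound $\mathsf{dec}(n,n)/4$. ∎

## D Auxiliary Lemmas

We use the following standard results.

- **Bernstein's inequality.** Consider $n$ i.i.d. variables of variance at most $\sigma^2$, each within $b$ of its mean. With probability at least $1-2e^{-x}$, their average deviates by at most $\sqrt{2\sigma^2x/n}+2bx/(3n)$.
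- **Performance difference** (Kakade and Langford, 2002). For a deterministic Markov policy $\hat\pi$,
$$V^\pi-V^{\hat\pi}=\sum_h\mathbb E^\pi\big[Q_h^{\hat\pi}(s_h,a_h)-Q_h^{\hat\pi}(s_h,\hat\pi_h(s_h))\big].$$
- **Minimax theorem** (Fan, 1953). Let $X$ be compact and convex, and let $Y$ be convex. If $F(x,y)$ is affine in each argument and continuous in $x$, then $\min_x\sup_yF=\sup_y\min_xF$.

**Lemma 11 (Elliptical potential).** Let $M$ be a $J\times J$ matrix of rank at most $d$, with entries in $[-H,H]$. If $M_{jj}\ge\eta+\sum_{i<j}|M_{ij}|$ for all $j$, where $\eta>0$, then $2^J\le(1+JdH^2/\eta^2)^d$.

*Proof.* Let $r$ be the rank, and choose $r$ rows spanning maximum volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $M_{ij}=\langle x_i,w_j\rangle$ with $x_i\in[-1,1]^r$ and $w_j\in[-H,H]^r$.

Put $\lambda=\eta^2/(dH^2)$ and $\Sigma_j=\lambda I+\sum_{i<j}x_ix_i^\top$. Then
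$$\|w_j\|_{\Sigma_j}\le\eta+\sum_{i<j}|M_{ij}|\le M_{jj}\le\|x_j\|_{\Sigma_j^{-1}}\|w_j\|_{\Sigma_j}.$$
Hence $\|x_j\|_{\Sigma_j^{-1}}\ge1$, and so $\det\Sigma_{j+1}\ge2\det\Sigma_j$. The trace bound gives $\det\Sigma_{J+1}\le(\lambda+J)^r$. Comparing with $\det\Sigma_1=\lambda^r$ proves the claim. ∎

**Lemma 12 (Noise versus erasure).** Let $(B,O,X_1,\dots,X_n)$ have any joint law, with $B,X_i\in\{\pm1\}$. Let $Y_i=X_i\zeta_i$ for fresh independent signs $\zeta_i$ of mean $\Delta\in[0,1)$. Let $E_i$ reveal $X_i$ independently with probability $\Delta^2$, and be blank otherwise. Then
$$\operatorname{mmse}(B\mid O,Y_1,\dots,Y_n)\ge\operatorname{mmse}(B\mid O,E_1,\dots,E_n).$$

*Proof.* Replace one $Y_i$ at a time. Condition on $O,E_1,\dots,E_{i-1},Y_{i+1},\dots,Y_n$, and let $x$ be the conditional mean of $X_i$. Since $Y_i$ is binary, $\mathbb E[X_i\mid Y_i]$ is affine in $Y_i$. Hence
$$\operatorname{Var}\mathbb E[X_i\mid Y_i]=\frac{\operatorname{Cov}(X_i,Y_i)^2}{\operatorname{Var}Y_i}=\frac{\Delta^2(1-x^2)^2}{1-\Delta^2x^2}\le\Delta^2\operatorname{Var}X_i.$$
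Also, $\mathbb E[B\mid X_i]$ is affine in $X_i$, and $B$ is independent of $Y_i$ given $X_i$. Therefore
$$\operatorname{Var}\mathbb E[B\mid Y_i]\le\Delta^2\operatorname{Var}\mathbb E[B\mid X_i]=\operatorname{Var}\mathbb E[B\mid E_i].$$
By the law of total variance, replacing $Y_i$ by $E_i$ does not increase the mmse. ∎
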